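\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\opt}{\textup{\textsc{Opt}}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\vol}{\mathrm{vol}}

\title{Efficiency Guarantees for Online Conformal Prediction via Medians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online conformal prediction, an algorithm plays a subinterval of $[0,1]$ on each of $T$ days and tries to cover a point that is revealed afterwards. Its benchmark is the shortest fixed interval of length at least $w$ that misses at most $\alpha T$ of the points. Srinivas proved that, for any $\mu>3$, a deterministic algorithm can stay within a factor $\mu$ of this length while making $O\big(\frac{\log(1/w)}{\log\mu}(\alpha T+1)\big)$ mistakes on every sequence.

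We give a simpler proof. After every $2\lfloor\alpha T\rfloor+1$ mistakes, move the center of the interval to the median of the missed points and multiply the radius by $\mu/2$. Each such median lies in the optimal interval, which gives the length bound. The mistake bound can be read off from the update rule.

The same observation about order statistics also gives a short analysis of Srinivas's original algorithm, valid for all $\mu>1$. For completeness, we include a compact proof of the corresponding lower bound.
\end{abstract}

\tableofcontents

\section{Introduction}

A conformal predictor uses past observations to produce a set that is meant to contain the next one. It is judged by its \emph{coverage}, meaning how often the set contains the new point, and by its \emph{efficiency}, meaning how small the set is. The classical theory assumes exchangeable data \citep{vovk2005}. Without that assumption nothing useful can be promised about a single day, but one can still ask for few errors over a long sequence \citep{gibbs2021}. \citet{srinivas2025} added efficiency to this online problem through competitive analysis, and determined how the length of the sets trades off against the number of errors.

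The algorithm that attains this tradeoff repeatedly computes a shortest interval covering most of the history. Its analysis shows that these intervals happen to grow geometrically. This suggests the following question.
\begin{quote}
\it\centering
Can the geometric growth be fixed in advance, so that it does not have to be proved?
\end{quote}
It can, provided that the interval is centered at a median.

\paragraph{Problem statement.}
On each day $t=1,\dots,T$, the algorithm plays a set $C_t\subseteq[0,1]$ and then sees a point $y_t\in[0,1]$. It makes a \emph{mistake} if $y_t\notin C_t$. The \emph{volume} $\vol(\cdot)$ of a set is its Lebesgue measure. The algorithm knows $T$, a miscoverage rate $\alpha\ge0$, a volume approximation factor $\mu$, and a scale lower bound $w\in(0,1]$, which Srinivas calls $\mathsf{minwidth}$. Throughout,
\[
k=\lfloor\alpha T\rfloor .
\]
For an input $S=(y_1,\dots,y_T)$, let $I^\star$ be a shortest closed interval that misses at most $k$ of the points, and let $\opt_S(\alpha)=\vol(I^\star)$. Points are always counted with multiplicity.

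\subsection{Results}

\paragraph{Results for arbitrary sequences.}
Our purpose is to reprove the main theorem of \citet[Theorem~1.1]{srinivas2025}.

\begin{theorem}[Informal version of Corollary~\ref{cor:main}]\label{thm:intro}
For every $\mu>3$ there is a deterministic algorithm that, on every sequence $S$, only plays intervals of volume at most $\mu\max\{\opt_S(\alpha),w\}$ and makes
\[
O\left(\frac{\log(1/w)}{\log\mu}\,(\alpha T+1)\right)
\]
mistakes. The guarantee holds even if $S$ is chosen adaptively.
\end{theorem}

We prove it with Algorithm~\ref{alg:median}. The whole proof is Lemma~\ref{lem:core}, Theorem~\ref{thm:median}, and the arithmetic in Corollary~\ref{cor:main}. It uses no outside results, and the hidden constant is at most $8$.

\begin{algorithm}[ht]
\caption{Median Recentering}\label{alg:median}
\begin{algorithmic}[1]
\REQUIRE scale lower bound $w$, volume approximation $\mu>2$, and $k=\lfloor\alpha T\rfloor$
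\STATE $c\leftarrow0$, \quad $r\leftarrow w$, \quad $B\leftarrow$ empty list
\FOR{each day $t$}
  \STATE \textbf{play} $[c-r,\,c+r]\cap[0,1]$ and observe $y_t$
  \IF{$|y_t-c|>r$}
    \STATE append $y_t$ to $B$
  \ENDIF
  \IF{$B$ has $2k+1$ entries}
    \STATE \textbf{update} $c\leftarrow\mathrm{median}(B)$, \quad $r\leftarrow(\mu/2)\,r$, \quad $B\leftarrow$ empty list
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Supplementary results.}
The rest of the paper is not needed for Theorem~\ref{thm:intro}. Srinivas's formal statement (Corollary~2.2 there) names a particular algorithm, so we show that our lemma handles that algorithm too. The analysis widens its range from $\mu>3$ to $\mu>1$ (Theorem~\ref{thm:original}). The lemma also bounds that algorithm's mistakes on exchangeable inputs without uniform convergence (Theorem~\ref{thm:exchangeable}). Finally, we give a condensed proof of Srinivas's lower bound for arbitrary sequences (Theorem~\ref{thm:lower}), so that both sides of the tradeoff are proved here. We do not revisit the $\mu=1$ algorithm for exchangeable data or the ``no best of both worlds'' theorem.

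\subsection{Technical Overview}

\paragraph{Contrast to the original proof.}
Call an interval \emph{feasible} if it has missed at most $k$ points so far. Srinivas plays a $\mu$-fold dilation of a shortest feasible interval, and recomputes it when the dilation stops being feasible. The volume bound is then immediate, and the work lies in counting the recomputations. After an initial stretch of days is set aside, any two feasible intervals overlap. A new shortest interval therefore meets the old one while also reaching outside its dilation. It must then span one of the two margins of the dilation, and so it is longer by a factor of $(\mu-1)/2$. This factor is the source of the condition $\mu>3$.

\paragraph{Two medians certify the scale.}
Algorithm~\ref{alg:median} never computes a shortest interval or tests feasibility. Its radius is a fixed exponential function of the number of updates, so it needs no growth estimate and no separate treatment of the first days. The only thing to check is that the radius does not grow too soon.

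A single missed point says nothing about $I^\star$, since it may be an outlier. The median of $2k+1$ missed points, however, is a missed point that lies in $I^\star$. Two consecutive medians are thus points of $I^\star$ whose distance exceeds the old radius $r$. This justifies a new interval of length $\mu r$.

\subsection{Related Work}

\paragraph{Online conformal prediction.}
The model, Theorem~\ref{thm:intro}, and the lower bound construction are due to \citet{srinivas2025}. Later papers study efficiency in other models, such as limited feedback \citep{gollapudi2026} and hard running coverage constraints \citep{liu2026price}. The lower bound is invoked by \citet{liu2026blackbox}. We know of no earlier proof of Theorem~\ref{thm:intro} other than the original.

\paragraph{Medians and trimming.}
Lemma~\ref{lem:core} is a standard fact: after discarding the $k$ largest and $k$ smallest values, $k$ corruptions cannot leave a value outside the range of the honest ones. It underlies the approximate agreement protocols of \citet{dolev1986}. The overlap step in Srinivas's proof is a closely related pigeonhole count. The rank argument in Section~\ref{sec:exchangeable} is the usual one of conformal prediction \citep{vovk2005}.

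\paragraph{Doubling.}
Raising a guess geometrically each time it is refuted is a classical online technique, surveyed by \citet{chrobak2006}. It is used for incremental clustering by \citet{charikar2004}, and for streaming clustering with outliers by \citet{mccutchen2008}. Srinivas already interprets the original algorithm as an implicit doubling search. Our contribution is to drive the search with the median of the algorithm's own mistakes, which both refutes the old radius and supplies the new center.

\section{Guarantees for Arbitrary Sequences}

We start with the one fact about intervals that we need. For $n\ge2k+1$ points $z_1\le\dots\le z_n$, define their \emph{core} to be $[z_{k+1},z_{n-k}]$. When $n=2k+1$, the core is just the median.

\begin{lemma}[Trimming]\label{lem:core}
An interval that misses at most $k$ of the points $z_1,\dots,z_n$ contains their core. In particular, $I^\star$ contains the median of any $2k+1$ points of $S$.
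\end{lemma}

\begin{proof}
The interval contains one of the $k+1$ smallest points and one of the $k+1$ largest, and hence everything between those two.
\end{proof}

\begin{theorem}[Guarantee for Median Recentering]\label{thm:median}
Let $\mu>2$. On every sequence $S$, Algorithm~\ref{alg:median} only plays intervals of volume at most $\mu\max\{\opt_S(\alpha),w\}$, and it makes at most $(2k+1)N$ mistakes, where
\[
N=\left\lceil\frac{\log(1/w)}{\log(\mu/2)}\right\rceil .
\]
\end{theorem}

\begin{proof}
Let $c_j\in[0,1]$ and $r_j=(\mu/2)^jw$ be the center and radius after $j$ updates.

\emph{Volume.} For $j\le1$ we have $2r_j\le\mu w$. For $j\ge2$, both $c_{j-1}$ and $c_j$ lie in $I^\star$ by Lemma~\ref{lem:core}. Also, $c_j$ is one of the points missed by $[c_{j-1}-r_{j-1},\,c_{j-1}+r_{j-1}]$. Hence
\[
2r_j=\mu\,r_{j-1}<\mu\,|c_j-c_{j-1}|\le\mu\,\opt_S(\alpha).
\]

\emph{Mistakes.} If the algorithm ever reaches $(2k+1)N$ mistakes, its radius is $r_N\ge1$. From then on it plays $[0,1]$ and makes no more.
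\end{proof}

It remains to put the bound in the form of Theorem~\ref{thm:intro}.

\begin{corollary}[Main Theorem]\label{cor:main}
Fix $w\in(0,1]$, $\mu>3$, $\alpha\ge0$ and $T$, and let $L=\log(1/w)/\log\mu$. There is a deterministic algorithm that, on every sequence $S$, even one chosen adaptively, only plays intervals of volume at most $\mu\max\{\opt_S(\alpha),w\}$ and makes at most $8L(\alpha T+1)$ mistakes.
\end{corollary}

\begin{proof}
If $\mu w\ge1$, play $[0,1]$ every day. Otherwise $L>1$, and we run Algorithm~\ref{alg:median}. Since $\mu/2\ge\mu^{1/3}$, we have $N\le3L+1\le4L$, while $2k+1\le2(\alpha T+1)$. The algorithm is deterministic and the bounds hold for all sequences, so they hold for the one that an adaptive adversary produces.
\end{proof}

This completes the proof of Theorem~\ref{thm:intro}.

\paragraph{The original algorithm.}
We next apply Lemma~\ref{lem:core} to the algorithm of \citet[Corollary~2.2]{srinivas2025}, which we call \emph{Dilation}. It keeps an interval $C$, initially $[0,0]$. At the start of day $t$, if $C$ misses more than $k$ of $y_1,\dots,y_{t-1}$, the algorithm finds a shortest interval $J$ that misses at most $k$ of them. It then replaces $C$ by the interval concentric with $J$ of length $\mu\max\{\vol(J),w\}$. On every day it plays $C\cap[0,1]$.

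Instead of comparing successive intervals $J$, we follow the core of the history, which can only expand.

\begin{theorem}[Guarantee for Dilation]\label{thm:original}
Let $\mu>1$. On every sequence $S$, Dilation only plays intervals of volume at most $\mu\max\{\opt_S(\alpha),w\}$, and its number of mistakes is at most
\[
(3k+2)\left(2+\frac{4\log(1+1/w)}{\log\mu}\right).
\]
\end{theorem}

\begin{proof}
The volume bound holds because $I^\star$ is always a candidate for $J$.

For $2k+2\le s\le T+1$, let $K_s$ be the core of $y_1,\dots,y_{s-1}$. Adding points cannot move an endpoint of the core inward, so $K_s\subseteq K_u$ for $s\le u$. Put $\Phi_s=\vol(K_s)+w$ and $\gamma=(\mu-1)/4$. We claim that if days $s,\dots,u-1$ contain $3k+2$ mistakes, then $\Phi_u\ge(1+\gamma)\Phi_s$.

The interval played on day $s$ makes at most $k+1$ mistakes before it is replaced. So the last $2k+1$ of these mistakes are made by intervals chosen after day $s$. Each such interval comes from a $J$ that contains $K_s$, by Lemma~\ref{lem:core}, and it extends $J$ on both sides by at least
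\[
\frac{\mu-1}{2}\max\{\vol(J),w\}\ \ge\ \gamma\Phi_s .
\]
These $2k+1$ missed points are therefore farther than $\gamma\Phi_s$ from $K_s$. At least $k+1$ of them lie on the same side of $K_s$, so the endpoint of the core on that side moves out by more than $\gamma\Phi_s$. This proves the claim.

Split the mistakes from day $2k+2$ onward into consecutive groups of $3k+2$. We always have $w\le\Phi_s\le1+w$, and $1+\gamma=(\mu+3)/4\ge\mu^{1/4}$ by the AM--GM inequality. So there are at most $4\log(1+1/w)/\log\mu$ complete groups. At most $2k+1$ mistakes precede them and at most $3k+1$ follow them.
\end{proof}

If $w\le\min\{1/2,1/\mu\}$, this bound is at most $30\frac{\log(1/w)}{\log\mu}(\alpha T+1)$. For $\mu>3$, that covers every case except the trivial one in which $[0,1]$ may be played throughout.

\section{Guarantees for Exchangeable Sequences}\label{sec:exchangeable}

Algorithm~\ref{alg:median} climbs the scales one at a time even on easy inputs, whereas Dilation can skip scales. \citet[Theorem~3.4]{srinivas2025} uses uniform convergence to show that Dilation makes $O(\alpha T\log(1/\alpha)+\sqrt{T\log T})$ expected mistakes on exchangeable inputs. Lemma~\ref{lem:core} reduces this to a count of ranks. For $0<\alpha\le1/2$, the resulting bound is $O(\alpha T\log(1/\alpha)+\log T)$.

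\begin{theorem}[Dilation on Exchangeable Sequences]\label{thm:exchangeable}
Let $\alpha<1$ and $\mu\ge1$. If the distribution of $(y_1,\dots,y_T)$ is invariant under permutations, then Dilation makes at most $2(k+1)\big(1+\ln\frac{T}{k+1}\big)$ mistakes in expectation.
\end{theorem}

\begin{proof}
Fix $t\ge2k+2$. The interval played on day $t$ misses at most $k$ earlier points, so it contains their core $K_t$. Call an index $i\le t$ \emph{low} if at most $k$ other indices $j\le t$ have $y_j\le y_i$. Among any $k+2$ indices, one with the largest value is not low, so at most $k+1$ indices are low. By exchangeability, $t$ is low with probability at most $(k+1)/t$.

If $y_t$ falls to the left of $K_t$, then $t$ is low, and the right side is symmetric. Thus a mistake on day $t$ has probability at most $2\min\{1,(k+1)/t\}$. This bound is trivial for $t\le2k+1$, and summing it over all $t\le T$ gives the result.
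\end{proof}

\section{Lower Bound for Arbitrary Sequences}

We use the construction of \citet[Theorem~4.1]{srinivas2025}, which consists of blocks of uniform points at geometrically increasing scales. We bound the coverage of each block directly. We also use blocks of length $k+1$, which accounts for the ``$+1$'' in the upper bound.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $0\le\alpha<1$, $\mu\ge1$ and $q=k+1$. Let $\alg$ be a possibly randomized algorithm that plays measurable sets. Assume one of the following.
\begin{enumerate}
\item On every $S$, the expected \emph{maximum} volume of $\alg$ is at most $\mu\max\{\opt_S(\alpha),w\}$. In this case put $\lambda=2\mu$.
\item On every $S$, the expected \emph{average} volume of $\alg$ is at most $\mu\max\{\opt_S(\alpha),w\}$. In this case put $\lambda=2\mu T/q$, which is at most $2\mu/\alpha$ when $\alpha>0$.
\end{enumerate}
If $\lambda w\le1$, then on some fixed sequence the expected number of mistakes of $\alg$ is at least
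\[
\frac14\min\left\{\frac{\log(1/w)}{\log\lambda}\,q,\ T\right\}.
\]
\end{theorem}

\begin{proof}
Let $x=\min\{\log(1/w)/\log\lambda,\ T/q\}\ge1$ and $n=\lfloor x\rfloor\ge x/2$. Let $S$ consist of $n$ blocks of $q$ days, followed by zeros. The points are independent, and those in block $j$ are uniform on $[0,\lambda^jw]$.

Fix $j\in\{1,\dots,n\}$, and form $S'$ from $S$ by changing every point from the last day of block $j$ onward to $0$. With the same random coins, $\alg$ plays the same sets throughout block $j$ on $S$ and on $S'$. All but at most $k$ points of $S'$ lie in $[0,\lambda^{j-1}w]$, so $\max\{\opt_{S'}(\alpha),w\}\le\lambda^{j-1}w$. The expected total volume played in block $j$ is therefore at most $q\mu\lambda^{j-1}w$ in the first case and $T\mu\lambda^{j-1}w$ in the second. In each case this equals $q\lambda^jw/2$.

Each point of the block is independent of the set played on its day and has density at most $1/(\lambda^jw)$. So $\alg$ covers at most $q/2$ points of the block in expectation. Summing over the blocks gives at least $nq/2\ge xq/4$ expected mistakes, and some realization of $S$ forces at least as many.
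\end{proof}

The hypothesis $\lambda w\le1$ leaves room for at least one block. Some such condition is necessary, since no mistakes need be made when $\mu w\ge1$. For $\mu>3$ and $2\mu w\le1$, the first case matches Corollary~\ref{cor:main}, combined with the trivial bound $T$, up to an absolute constant.

\section{Future Directions}

We close with two limitations of these arguments.
\begin{itemize}
\item \emph{Approximation factors near one.} Theorem~\ref{thm:original} has $\log\mu$ in the denominator, while the first case of Theorem~\ref{thm:lower} has $\log(2\mu)$. What is the exact dependence as $\mu\to1$?
\item \emph{Nonconvex benchmarks.} Srinivas asks for online algorithms that compete with unions of intervals. Lemma~\ref{lem:core} fails for these, since a median can fall in a gap. Is there an equally simple certificate that the current scale is too small?
\end{itemize}

\end{document}
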